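# On the Optimization Landscape of Recurrent Policies for Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning under partial observation usually trains a recurrent policy by gradient descent. The landscape of this problem is well understood for linear plants and linear controllers, but little is known beyond that case. We study finite, discounted, entropy-regularized partially observed Markov decision processes (POMDPs) with $n$ hidden states. We optimize over smooth recurrent policies with non-exploding Jacobians and any memory dimension $k\ge n-1$. As in the dynamic output-feedback LQR problem (`dLQR`), the initial memory is random and correlated with the initial state, and the correlation may be arbitrarily weak. Our main result is that every second-order stationary point is globally optimal among all history-dependent policies. Thus there are no spurious local minima, and every suboptimal stationary point is a strict saddle. We also show that an observable stationary point runs the Bayes filter up to a change of coordinates, and that the gradient norm bounds the error in decoding the posterior from the memory.

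## I. Introduction

A reinforcement learning agent that cannot observe the state must learn what to remember as well as how to act. Recurrent policies learn both from the cost alone, and they perform well on many tasks [1], [2]. Experiments also show that their memory comes to encode the Bayesian posterior of the hidden state [3], [4]. It is not clear why local search over such a nonconvex objective should produce either outcome.

With full observation, the success of policy gradient methods is explained by the absence of suboptimal stationary points [5], [6], [7]. With partial observation, comparable results concern linear systems. For linear quadratic Gaussian (LQG) control, minimal stationary points are globally optimal [8], while non-minimal ones can be high-order saddles [8], [9]. Zheng and Tang [10] recently proved that full-order LQG has no spurious local minima. For linear output estimation, global convergence follows from regularizing the *informativity* of the filter state [11].

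Our starting point is the work of Duan, Cao, Zheng, and Zhao [12], [13] on `dLQR`. There the initial controller state is drawn jointly with the plant state, so the cost depends on the coordinates of the controller. They found the optimal coordinates and proved that an observable stationary point is a unique observer-based controller. They suggested that these findings should inform general decision-making with partial information.

For POMDPs, existing analyses treat the geometry of memoryless policies [14], gradient methods for learned memory updates [15], and wide recurrent networks near initialization, with bounds involving approximation errors and concentrability coefficients [16]. To our knowledge, none characterizes the stationary points of a learned nonlinear memory of fixed dimension. The Riccati equations and Youla parameterization behind the linear results are unavailable in this setting.

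This paper gives such a characterization. Specifically,

1. We prove that every second-order stationary point is globally optimal when the initial memory is informative about the initial state (Theorem 2). The controller need not be observable. Examples show that neither informativeness nor the second-order condition can be dropped.
2. We derive the optimal nonlinear similarity transformation of a controller. We show that the observable stationary point is unique and equals the optimally transformed Bayes controller (Proposition 2 and Theorem 1).
3. For every initial distribution, we bound the error in decoding the posterior by the gradient norm and an observability margin (Theorem 1).

The identity relating cost and coordinates comes from [12]. The main new step is to pair coordinate changes with rapidly oscillating perturbations of the controller. The use of oscillation is related to Goh's condition in singular optimal control [17] and to the result that principal curves are saddles [18].

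Section II states the problem, and Section III gives its optimization form. Section IV studies similarity transformations, Section V characterizes the stationary points, and Section VI concludes. Proofs are in the Appendix.

**Notation:** $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the $\ell_1$ norm, $\|\cdot\|$ the spectral norm, and $\mathbf 1$ the all-ones vector. $DF$ is the Jacobian of $F$, and $\partial_vF$ is its derivative along $v$. $C_b^r$ denotes the $C^r$ maps whose derivatives of orders $0,\dots,r$ are bounded, with norm $\|\cdot\|_{C^r}$. $C_c^\infty$ denotes the smooth compactly supported maps. $F_*m$ is the image of a measure $m$ under $F$.

## II. Problem Statement

### A. Partially Observed Control

Consider a POMDP with states $x_t\in\{1,\dots,n\}$, $n\ge2$, and finite sets $\mathcal U$ of actions and $\mathcal Y$ of observations. We always write $e=(u,y)$ for an action–observation pair. The model consists of cost vectors $c_u\in\mathbb R^n$ and matrices

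$$M_e(x',x)=\Pr(x_{t+1}=x',\,y_{t+1}=y\mid x_t=x,\,u_t=u).$$

A history-dependent policy draws $u_t$ from a distribution $\varpi_t$ that depends on past actions and observations. Given $\gamma\in(0,1)$ and $\lambda>0$, the goal is to minimize

$$\mathbb E\sum_{t=0}^\infty\gamma^t\big(c_{u_t}(x_t)+\lambda\log\varpi_t(u_t)\big).\tag{1}$$

The entropy term changes the cost of any policy by at most $\lambda\log|\mathcal U|/(1-\gamma)$. The following assumption is in force throughout.

**Assumption 1.** No matrix $M_e$ has a zero row or a zero column.

This holds, for example, if the observation noise has full support and every state has a predecessor under every action. No mixing condition is imposed.

For a history $h=e_1\cdots e_t$ of length $|h|=t\ge0$, let $M_h=M_{e_t}\cdots M_{e_1}$. Bayes' rule maps a prior $\beta$ to the posterior $\tau_h(\beta)=M_h\beta/(\mathbf 1^\top M_h\beta)$. By dynamic programming [19], [20], the minimum $W^\star(\beta)$ of (1) for $x_0\sim\beta$ is the unique bounded solution of

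$$W^\star=-\lambda\log\sum_u \exp(-Q_u^\star/\lambda),\qquad Q_u^\star(\beta)=c_u^\top\beta+\gamma\sum_y(\mathbf 1^\top M_e\beta)\,W^\star(\tau_e(\beta)).\tag{2}$$

The minimum is attained by applying $\pi^\star=\operatorname{softmax}(-Q^\star/\lambda)$ to the current posterior.

**Remark 1 (The Bayes controller).** Let $\ell(\beta)=(\log(\beta_i/\beta_n))_{i<n}$ be the log-odds of a positive belief. The optimal policy can be run with the memory $\ell(\beta)\in\mathbb R^{n-1}$, using the updates and logits

$$f_e^\ddagger=\ell\circ\tau_e\circ\ell^{-1},\qquad g^\ddagger=-\lambda^{-1}Q^\star\circ\ell^{-1}.$$

We denote this controller by $\mathsf K^\ddagger$. It plays the role of the observer-based controller in [12]. □

### B. The Recurrent Policy Problem

We consider controllers with memory $\xi_t\in\mathbb R^k$ of the form

$$u_t\sim\pi(\xi_t):=\operatorname{softmax}(g(\xi_t)),\qquad \xi_{t+1}=f_{(u_t,y_{t+1})}(\xi_t).\tag{3}$$

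The parameter is the map $\mathsf K=(g,(f_e)_e):\mathbb R^k\to\mathbb R^p$, where $p=|\mathcal U|+k|\mathcal U||\mathcal Y|$. This parameterization does not use the model.

Following [12], the pair $(x_0,\xi_0)$ has a fixed distribution $\bar{\mathcal D}$. Let $b(\xi)\in\mathbb R^n$ be the conditional law of $x_0$ given $\xi_0=\xi$. The best cost of any policy that uses $\xi_0$ and the whole history is

$$J^\star=\mathbb E\,W^\star(b(\xi_0)).$$

Our main theorem uses the following analogue of the invertibility of the cross-correlation $X_{12}$ in [12].

**Assumption 2 (Informative initial memory).** The vector $\xi_0$ has a positive density on $\mathbb R^k$, the map $b$ is $C^2$, and $Db(\xi)$ has rank $n-1$ for every $\xi$.

The basic example is a noisy hint of the initial state. Let $x_0$ have full support, choose affinely independent $d_1,\dots,d_n\in\mathbb R^k$, and set

$$\xi_0=d_{x_0}+w,\qquad w\sim N(0,I_k)\ \text{independent of }x_0.\tag{4}$$

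Then $\ell(b(\xi))=\Lambda\xi+\ell_0$, where $\Lambda$ has rows $(d_i-d_n)^\top$. So Assumption 2 holds however small the $d_i$ are. If the $d_i$ have equal norms, then $b(0)$ is the law of $x_0$.

Assumption 2 can also hold without access to $x_0$. One may replace $d_{x_0}$ in (4) by $d_j$, where $j\in\{1,\dots,n\}$ is a label computed from a warm-up run. It suffices that the joint probability matrix of $(x_0,j)$ be nonsingular.

## III. Optimization Formulation of the Recurrent Policy Problem

For $h=e_1\cdots e_t$, let $f_h=f_{e_t}\circ\cdots\circ f_{e_1}$, with $f_\emptyset=\mathrm{id}$. Define

$$R_\emptyset(\xi)=I_n,\qquad R_{he}(\xi)=\gamma\,\pi_u(f_h(\xi))\,M_eR_h(\xi).$$

These matrices are nonnegative, and $\sum_{|h|=t}\mathbf 1^\top R_h=\gamma^t\mathbf 1^\top$.

The set $\mathbb K$ of *stable* controllers consists of the $C^3$ maps $\mathsf K$ such that $g$ is bounded, the derivatives of $\mathsf K$ of orders one to three are bounded, and

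$$\|Df_h(\xi)\|\le\kappa\rho^{|h|}\quad\text{for all }h,\xi,\qquad\text{for some }\kappa,\rho\ge1\text{ with }\gamma\rho^2<1.\tag{5}$$

Condition (5) excludes exploding gradients and makes the cost twice differentiable. The memory need not contract, and the maps $f_e$ need not be invertible.

Let $\alpha(\xi)=\alpha_{\mathsf K}(\xi)\in\mathbb R^n$ list the costs (1) obtained from memory $\xi$ and each initial state; this is an $\alpha$-vector in the sense of [21]. Define the vector-valued occupancy measure $\mu$ by

$$\mu_x(A)=\sum_t\gamma^t\Pr(x_t=x,\ \xi_t\in A).$$

The pair $(\alpha,\mu)$ replaces the Lyapunov solutions $(P_{\mathsf K},\Sigma_{\mathsf K})$ of [12]. Conditioning on the history, on its first step, and on its last step gives the following formulas.

**Lemma 1.** *The cost of $\mathsf K$ is*

$$J(\mathsf K)=\mathbb E\,b(\xi_0)^\top\alpha(\xi_0),\qquad \alpha(\xi)=\sum_hR_h(\xi)^\top r(f_h(\xi)),\tag{6}$$

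*where $r=\sum_u\pi_u(c_u+\lambda\log\pi_u\,\mathbf 1)$. With $m_0$ the law of $\xi_0$,*

$$\alpha=\sum_u\pi_uq_u,\qquad q_u:=c_u+\lambda\log\pi_u\,\mathbf 1+\gamma\sum_yM_e^\top(\alpha\circ f_e),\tag{7}$$

$$\mu=b\,m_0+\gamma\sum_e(f_e)_*(\pi_uM_e\,\mu).\tag{8}$$

Put $m=\mathbf 1^\top\mu$, and let $\bar b=d\mu/dm$, chosen to be a probability vector at every point. Thus $\bar b(\xi)$ is the law of the state given the memory, under the discounted occupancy.

**Problem 1 (Policy optimization over recurrent controllers).** Minimize $J(\mathsf K)$ subject to $\mathsf K\in\mathbb K$.

For a direction $\delta=(\psi,(\phi_e)_e)\in C_b^2$, let $J'[\delta]$ and $J''[\delta]$ be the first two derivatives of $\eta\mapsto J(\mathsf K+\eta\delta)$ at zero. They exist by Lemma 2 in the Appendix. Let $\|\nabla J(\mathsf K)\|$ be the supremum of $J'[\delta]$ over directions with $|\psi|\le1$ and $|\phi_e|\le1$ everywhere.

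We call $\mathsf K$ *stationary* if $J'[\delta]=0$ for all $\delta\in C_c^\infty$. A stationary point is *second-order stationary* if also $J''[\delta]\ge0$ for all such $\delta$, and it is a *strict saddle* otherwise. Small steps along these directions stay in $\mathbb K$, so every local minimum is second-order stationary.

## IV. Cost under Different Similarity Transformations

### A. Varying cost

A *similarity transformation* is a diffeomorphism $T$ of $\mathbb R^k$ such that $T$ and $T^{-1}$ have bounded continuous derivatives of orders one to three. It acts on $\mathbb K$ by

$$\mathscr T_T(\mathsf K)=\big(g\circ T^{-1},\ (T\circ f_e\circ T^{-1})_e\big).$$

The transformed controller started at $\xi$ behaves exactly as $\mathsf K$ started at $T^{-1}(\xi)$. This gives the nonlinear form of [12, Proposition 1].

**Proposition 1.** *For every $\mathsf K\in\mathbb K$ and every similarity transformation $T$,*

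$$J(\mathscr T_T(\mathsf K))=\mathbb E\,b(\xi_0)^\top\alpha_{\mathsf K}(T^{-1}(\xi_0)).\tag{9}$$

The expectation in (9) involves only the initial distribution. It therefore gives optimality conditions that avoid the occupancy measure, which depends on $\mathsf K$ and may have singular parts.

### B. Optimal similarity transformation

Define the observability margin

$$\sigma(\xi)=\min\{|D\alpha(\xi)^\top w|:\ \mathbf 1^\top w=0,\ |w|_1=1\}.$$

We call $\mathsf K$ *value-observable* if $\sigma(\xi)>0$ for all $\xi$. Equivalently, the relative values $(\alpha_i-\alpha_n)_{i<n}$ have a Jacobian of rank $n-1$ everywhere. In `dLQR`, the corresponding property is the invertibility of $P_{\mathsf K,12}$.

If $k=n-1$ and $\mathsf K$ is value-observable, there is a unique vector $\nu_{\mathsf K}(\xi)$ with $\mathbf 1^\top\nu_{\mathsf K}(\xi)=1$ and $D\alpha(\xi)^\top\nu_{\mathsf K}(\xi)=0$.

**Proposition 2.** *Let $\bar{\mathcal D}$ be given by (4).*

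*(a) Let $k=n-1$ and let $\mathsf K\in\mathbb K$ be value-observable. If a transformation minimizing (9) exists, it is unique and equals*

$$T^\star=b^{-1}\circ\nu_{\mathsf K}.\tag{10}$$

*(b) For every $k\ge n-1$, Problem 1 has a solution, and its value is $J^\star$. For $k=n-1$, one solution is*

$$\mathsf K^\star=\mathscr T_{T^\star}(\mathsf K^\ddagger),\qquad T^\star(z)=\Lambda^{-1}(z-\ell_0).\tag{11}$$

The two factors in (10) correspond to the factors $X_{22}X_{12}^{-1}$ and $-P_{\mathsf K,12}^{-\top}P_{\mathsf K,22}$ in [12, Theorem 1].

## V. Structure of Stationary Points

### A. Observable stationary points

Let $\beta_t$ be the posterior of $x_t$ given $\xi_0$ and the full history. The first theorem shows that $\beta_t$ can be read from the memory when the gradient is small relative to the margin.

**Theorem 1.** *Let $k$ and $\bar{\mathcal D}$ be arbitrary. Let $\mathsf K\in\mathbb K$, and let $L$ bound $\|Dg\|$ and all $\|Df_e\|$.*

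*(a) For every $s>0$,*

$$\sum_{t=0}^\infty\gamma^t\,\mathbb E|\beta_t-\bar b(\xi_t)|_1\le\frac4{1-\gamma}\left(\frac{(2+L)\|\nabla J(\mathsf K)\|}{s}+m\{\sigma<s\}\right).\tag{12}$$

*(b) If $\mathsf K$ is stationary and value-observable, then $\beta_t=\bar b(\xi_t)$ almost surely for all $t$, and $J(\mathsf K)=J^\star$.*

*(c) If in addition $k=n-1$ and $\bar{\mathcal D}$ is given by (4), then $\mathsf K$ equals $\mathsf K^\star$ in (11), up to adding a common function to all logits.*

In case (c), the memory is an affine function of the posterior log-odds, although the objective contains no estimation loss. Parts (a) and (b) also cover the usual deterministic initialization $\xi_0=0$.

### B. General stationary points

The main result needs no observability condition.

**Theorem 2.** *Suppose Assumption 2 holds, and let $\mathsf K\in\mathbb K$ be second-order stationary. Then, for every $\xi\in\mathbb R^k$ and every history $h$,*

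$$b(\xi)^\top\alpha(\xi)=W^\star(b(\xi)),\qquad \pi(f_h(\xi))=\pi^\star(\tau_h(b(\xi))).\tag{13}$$

*In particular, $J(\mathsf K)=J^\star$. Every local minimum of Problem 1 is globally optimal among history-dependent policies, and every suboptimal stationary point is a strict saddle.*

Since (13) holds pointwise, the hint is needed only during training. Under (4) with equal norms $|d_i|$, the controller started at $\xi_0=0$ is optimal for the original POMDP.

The proof also relates value-observability to the usual observability rank condition [22]. Define the unobservable subspace of the controller by

$$\mathcal N(\xi)=\{v:\ D(\pi\circ f_h)(\xi)\,v=0\ \text{ for all }h\}.\tag{14}$$

At a second-order stationary point, we show that $\mathcal N(\xi)=\ker D\alpha(\xi)$. For $k=n-1$, such a point is therefore value-observable exactly when $\mathcal N(\xi)=\{0\}$ everywhere.

The following examples show that the two main hypotheses of Theorem 2 are needed.

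**Example 1 (Suboptimal stationary points exist).** Let states, actions, and observations take the values $\pm1$, with $c_u(x)=-ux$ and $\gamma=2/5$. Each new state is uniform and independent of the past, and is observed correctly with probability $3/4$. Take $k=1$, $g=0$, and $f_{(u,y)}(\xi)=\xi-y$.

Let $\varrho(\xi)$ be proportional to $1/\cosh\xi$, with total mass $1/(1-\gamma)$. Give $(x_0,\xi_0)$ the density

$$\tfrac12\Big[\varrho(\xi)-\gamma\big(\tfrac34\varrho(\xi+x)+\tfrac14\varrho(\xi-x)\big)\Big]=\frac{\varrho(\xi)}2\Big[1-\gamma\frac{\mathsf c-x\mathsf s\vartheta/2}{\mathsf c^2-\mathsf s^2\vartheta^2}\Big],$$

where $\mathsf c=\cosh1$, $\mathsf s=\sinh1$, and $\vartheta=\tanh\xi$. It is positive because $\gamma(\mathsf c+\mathsf s/2)<1$. The conditional mean

$$\mathbb E[x_0\mid\xi_0=\xi]=\frac{\gamma\mathsf s\vartheta/2}{\mathsf c^2-\mathsf s^2\vartheta^2-\gamma\mathsf c}$$

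has a positive derivative, so Assumption 2 holds.

Equation (8) is solved by $d\mu_{+1}=d\mu_{-1}=\frac12\varrho\,d\xi$, and $\alpha$ is constant. The gradient formula (18) below then shows that $\mathsf K$ is stationary. It is suboptimal because its actions ignore the observations. By Theorem 2, it is a strict saddle. □

**Example 2 (Independent initial memory gives degenerate saddles).** Let $z_t$ be independent uniform signs and $x_t=(z_t,z_{t-1})$. For $t\ge1$, let $y_t$ equal $z_t$ with probability $3/4$. The cost of $u_t=\pm1$ is $-u_tz_{t-1}$. Let $\xi_0$ be independent of $x_0$, with any $k$.

Under the controller $\eta\delta$, the function $\mathbb E[u_t\mid\xi_{t-1},z_{t-1}]$ depends only on $\xi_{t-1}$ and has Lipschitz constant $O(\eta^2)$. For $t\ge2$ we have $\xi_{t-1}=O(\eta)$, so $\mathbb E[u_tz_{t-1}]=O(|\eta|^3)$ uniformly in $t$. For $t\le1$ this expectation vanishes by independence. The entropy term is smallest at $\eta=0$. Hence

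$$J(\eta\delta)\ge J(0)-O(|\eta|^3),$$

and the suboptimal controller $\mathsf K=0$ is second-order stationary. □

### C. Finitely many parameters

Theorem 2 has an approximate version involving finitely many directions. Call features $\delta_1,\delta_2,\ldots\in C_b^2$ *complete* if every direction in $C_c^\infty$ is the limit of a $C^2$-bounded sequence of their finite linear combinations, locally uniformly with two derivatives. Coordinatewise sines and cosines with rational frequencies are complete, by periodization and Fourier expansion.

Fix $\rho$ as in (5) and a constant $B$. Let $\mathbb K_B$ be the set of $C^4$ controllers for which $\kappa$, $\sup|g|$, all $|f_e(0)|$, and all derivatives of orders one to four are bounded by $B$.

**Corollary 1.** *Suppose Assumption 2 holds and the features are complete. For every $\epsilon>0$ there is an $N$ with the following property. If $\mathsf K\in\mathbb K_B$ satisfies*

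$$|J'[\delta]|\le\frac1N,\qquad J''[\delta]\ge-\frac1N\qquad\text{for all }\delta=\sum_{i\le N}\theta_i\delta_i\text{ with }|\theta|\le1,$$

*then $J(\mathsf K)\le J^\star+\epsilon$, and $b(\xi)^\top\alpha(\xi)\le W^\star(b(\xi))+\epsilon$ for all $|\xi|\le B$.*

These are the stationarity conditions targeted by perturbed gradient descent [23]. The corollary gives no bound on $N$, and it does not show that the iterates of an algorithm stay in $\mathbb K_B$. It is therefore consistent with the computational hardness of POMDPs [24].

## VI. Conclusion

We have shown that an arbitrarily weak, full-rank correlation between the initial memory and the initial state gives recurrent policy optimization a benign landscape in finite entropy-regularized POMDPs. Every stationary point is either globally optimal or a strict saddle, and every value-observable one implements the Bayes filter. Quantitative bounds on the negative curvature, and conditions under which gradient iterates remain bounded, are still open.

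## Appendix

### A. Policy gradient expression and useful lemmas

Define the $p\times n$ matrix $G(\xi)$ by its blocks, which match those of $\mathsf K$:

$$G_u=\pi_u\,(q_u-\alpha)^\top,\qquad G_e=\gamma\pi_u\,(D\alpha\circ f_e)^\top M_e.\tag{15}$$

By Lemma 2(a) below, $\alpha\in C_b^2$, and hence $G\in C_b^1$. Differentiating (7) in $\xi$ and using $\sum_u\pi_uD\log\pi_u=0$ gives

$$D\alpha=G^\top D\mathsf K.\tag{16}$$

**Lemma 2 (Derivatives of the cost).** *Let $\mathsf K\in\mathbb K$ and $\mathsf K_\eta=\mathsf K+\Delta(\eta,\cdot)$, where $\Delta$ is $C_b^2$ jointly in $(\eta,\xi)$ for small $\eta$, and $\Delta(0,\cdot)=0$. Suppose $\delta=\partial_\eta\Delta(0,\cdot)\in C_b^2$, and put $\tilde\delta=\partial_\eta^2\Delta(0,\cdot)$.*

*(a) For small $\eta$, the controllers $\mathsf K_\eta$ satisfy (5) with common constants, and $\alpha_{\mathsf K_\eta}(\xi)$ is $C_b^2$ in $(\eta,\xi)$.*

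*(b) At $\eta=0$,*

$$\partial_\eta\alpha_{\mathsf K_\eta}=\dot\alpha_\delta:=\sum_hR_h^\top\,(G^\top\delta)\circ f_h,\tag{17}$$

$$\frac{dJ(\mathsf K_\eta)}{d\eta}=J'[\delta]=\int\delta^\top G\bar b\,dm,\qquad \frac{d^2J(\mathsf K_\eta)}{d\eta^2}=J''[\delta]+\int\tilde\delta^\top G\bar b\,dm.\tag{18}$$

*(c) $|J''[\delta]|\le C\|\delta\|_{C^0}\|\delta\|_{C^1}$, where $C$ does not depend on $\delta$.*

*(d) Suppose $\mathsf K^j\to\mathsf K$ and $\delta^j\to\delta$ locally uniformly with two derivatives. Suppose the $\mathsf K^j\in\mathbb K$ share the constants in (5), and $\|g^j\|_{C^2}$, $\|Df_e^j\|_{C^1}$, and $\|\delta^j\|_{C^2}$ are bounded. Then $\alpha_{\mathsf K^j}\to\alpha_{\mathsf K}$ locally uniformly, and the corresponding values of $J$, $J'$, and $J''$ converge.*

*Proof.* (a) Choose $\rho_1>\rho$ with $\gamma\rho_1^2<1$, and choose $t_0$ with $\kappa\rho^{t_0}<\rho_1^{t_0}$. The finitely many Jacobians $Df_h$ with $|h|\le t_0$ depend continuously on $\eta$, uniformly in $\xi$. Splitting a history into blocks of length $t_0$ gives (5) with rate $\rho_1$ for small $\eta$.

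Fix a history, and let $\partial$ denote differentiation in $(\eta,\xi)$. Along the history,

$$\partial\xi_{t+1}=Df_e\,\partial\xi_t+O(1),\qquad \partial^2\xi_{t+1}=Df_e\,\partial^2\xi_t+O(1+|\partial\xi_t|^2).$$

Also, $R_h$ is a constant matrix times the exponential of a sum of $|h|$ log-probabilities. Hence, for $|h|=t$ and $j=1,2$,

$$|\partial^jf_h|\le \mathrm{poly}(t)\rho_1^{jt},\qquad |\partial^jR_h|\le \mathrm{poly}(t)\rho_1^{jt}R_h\ \text{ entrywise}.\tag{19}$$

So the part of the series (6) with $|h|=t$, and its first two derivatives, are bounded by $\mathrm{poly}(t)(\gamma\rho_1^2)^t$. This is summable, which proves (a) and permits termwise differentiation.

(b) The operator $\mathcal Pa=\gamma\sum_e\pi_uM_e^\top(a\circ f_e)$ is a $\gamma$-contraction in the supremum norm over $\xi$ and coordinates. Write dots for $\eta$-derivatives at zero. Differentiating (7) gives

$$\dot\alpha=G^\top\delta+\mathcal P\dot\alpha,$$

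$$\ddot\alpha=G^\top\tilde\delta+\mathcal Q[\delta,\delta]+2\gamma\sum_eM_e^\top\big(\dot\pi_u\,\dot\alpha\circ f_e+\pi_u(D\dot\alpha\circ f_e)\phi_e\big)+\mathcal P\ddot\alpha.$$

Here $\mathcal Q(\xi)$ is the second derivative of $\sum_u\pi_uq_u$ with respect to the value $\mathsf K(\xi)$, with the function $\alpha$ held fixed. It is uniformly bounded. Applying $(I-\mathcal P)^{-1}$ gives (17) and (18).

(c) By (17) and (19), $\|\dot\alpha\|_{C^j}\le C\|\delta\|_{C^j}$ for $j=0,1$. Insert these bounds in the equation for $\ddot\alpha$ with $\tilde\delta=0$.

(d) Each term of (6) and its first two $\eta$-derivatives converge locally uniformly. The bounds in (a) are uniform along the sequence, so dominated convergence applies. ∎

By (18) and duality between measures and continuous functions,

$$\|\nabla J(\mathsf K)\|=\int\Big(|(G_u\bar b)_u|+\sum_e|G_e\bar b|\Big)dm.\tag{20}$$

Thus $\mathsf K$ is stationary if and only if $G\bar b=0$ holds $m$-almost everywhere. By (d), truncation, and mollification, a second-order stationary point satisfies $J''[\delta]\ge0$ for all $\delta\in C_b^2$.

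For $v\in C_c^\infty(\mathbb R^k;\mathbb R^k)$ and small $\eta$, put $T_\eta=(\mathrm{id}+\eta v)^{-1}$. The curve $\mathscr T_{T_\eta}(\mathsf K)$ satisfies the hypotheses of Lemma 2, with tangent

$$\delta_v=\big(Dg\,v,\ (Df_e\,v-v\circ f_e)_e\big)\in C_b^2.$$

Proposition 1 gives

$$J'[\delta_v]=\mathbb E\,[b^\top D\alpha\,v](\xi_0).\tag{21}$$

Under Assumption 2, if (21) vanishes for all $v$, then continuity and the positive density give

$$D\alpha(\xi)^\top b(\xi)=0\qquad\text{for all }\xi.\tag{22}$$

The next lemma is a version of the performance difference identity [25].

**Lemma 3 (Verification).** *Let $\xi\in\mathbb R^k$ and let $\beta$ be a probability vector. If $G_u(f_h(\xi))M_h\beta=0$ for all $h$ and $u$, then $\beta^\top\alpha(\xi)=W^\star(\beta)$ and $\pi(f_h(\xi))=\pi^\star(\tau_h(\beta))$ for all $h$.*

*Proof.* Run any history-dependent policy $\varpi$ from $x_0\sim\beta$, and put $\xi_t=f_{h_t}(\xi)$, where $h_t$ is its history. Given $h_t$ and $u_t$, the variable

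$$c_{u_t}(x_t)+\lambda\log\pi_{u_t}(\xi_t)+\gamma\alpha_{x_{t+1}}(\xi_{t+1})-\alpha_{x_t}(\xi_t)$$

has mean $(q_{u_t}-\alpha)(\xi_t)^\top\tau_{h_t}(\beta)=0$. Summing with weights $\gamma^t$ shows that the cost of $\varpi$ is

$$\beta^\top\alpha(\xi)+\lambda\,\mathbb E\sum_t\gamma^t\,\mathrm{KL}(\varpi_t\,\|\,\pi(\xi_t)).$$

The minimum is therefore $\beta^\top\alpha(\xi)$. Under $\pi^\star$ every history has positive probability, so each divergence must vanish for that policy. ∎

### B. Proof of Proposition 2

(a) If $T^\star$ is optimal, then (21) vanishes at $\mathscr T_{T^\star}(\mathsf K)$ for all $v$. Equation (22) for this controller gives $D\alpha_{\mathsf K}(\xi)^\top b(T^\star(\xi))=0$. Hence $b\circ T^\star=\nu_{\mathsf K}$, and $b$ is injective.

(b) We first show that $\mathsf K^\ddagger$ is stable. Since $M_e$ has no zero row, each coordinate of $f_e^\ddagger$ is a difference of two log-sum-exp functions. All its derivatives of positive order are therefore bounded. Identify $\mathbb R^{n-1}$ with $\mathbb R^n/\mathbb R\mathbf 1$, normed by $\max_iz_i-\min_iz_i$ (Hilbert's projective metric). The Jacobian of $f_e^\ddagger$ is induced by a row-stochastic matrix, so its norm is at most one. This gives (5) with $\rho=1$.

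Let $W_i$ be the value iterates for (2) in log-odds coordinates, starting from zero. They are uniformly bounded and converge uniformly. In $D^jW_{i+1}$, the terms containing $D^jW_i$ form $\gamma$ times a convex combination of the tensors

$$(D^jW_i\circ f_e^\ddagger)[Df_e^\ddagger\,\cdot,\dots,Df_e^\ddagger\,\cdot].$$

The other terms are bounded in terms of lower derivatives of $W_i$. By induction on $j$, we get $\sup\|D^jW_{i+1}\|\le\gamma\sup\|D^jW_i\|+C_j$ in the norm above. By the Arzelà–Ascoli theorem, $W^\star\circ\ell^{-1}$ has bounded derivatives of all orders. So does $g^\ddagger$, and $\mathsf K^\ddagger$ is stable.

Now let $A(\xi)=\Lambda\xi+\ell_0$, and let $A^+$ be an affine right inverse of $A$. The controller $(g^\ddagger\circ A,\ (A^+\circ f_e^\ddagger\circ A)_e)$ lies in $\mathbb K$. Started at $\xi$, it runs the optimal policy for the prior $b(\xi)$, so its cost is $J^\star$. For $k=n-1$ it is (11). ∎

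### C. Proof of Theorem 1

(a) Put $\varepsilon=\|\nabla J(\mathsf K)\|$ and $p_e(\xi)=\pi_u(\xi)\mathbf 1^\top M_e\bar b(\xi)$, so that $\sum_ep_e=1$. Define a measure on pairs $(z,\beta)$ by

$$\Gamma=(\mathrm{id},b)_*m_0+\gamma\sum_e(f_e,\ \tau_e\circ\bar b)_*(p_em).$$

By (8), its first marginal is $m$, and the conditional mean of $\beta$ given $z$ is $\bar b(z)$.

Taking the supremum in (21) over $|v|\le1$ gives $\mathbb E|D\alpha^\top b|(\xi_0)\le(1+L)\varepsilon$. Together with (20), this yields

$$\int|D\alpha(z)^\top\beta|\,d\Gamma=\mathbb E|D\alpha^\top b|(\xi_0)+\sum_e\int|G_e\bar b|\,dm\le(2+L)\varepsilon.$$

By Jensen's inequality, the same bound holds with $\bar b(z)$ in place of $\beta$. The entries of $\beta-\bar b(z)$ sum to zero, so the definition of $\sigma$ gives

$$E:=\int|\beta-\bar b(z)|_1\,d\Gamma\le\frac{2(2+L)\varepsilon}s+2m\{\sigma<s\}.\tag{23}$$

It remains to pass from this one-step error to the full posterior. Define $p_\emptyset=1$ and $p_{he}=p_h\cdot(p_e\circ f_h)$. Multiplying (8) by $\mathbf 1^\top$ and iterating gives

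$$m=\sum_h\gamma^{|h|}(f_h)_*(p_hm_0).\tag{24}$$

The errors $w_h=R_hb-\gamma^{|h|}p_h\,\bar b\circ f_h$ satisfy $w_\emptyset=b-\bar b$ and

$$w_{he}=\gamma(\pi_u\circ f_h)M_ew_h+\gamma^{|h|+1}p_{he}\big(\tau_e(\bar b\circ f_h)-\bar b\circ f_{he}\big).$$

Take $\ell_1$ norms, sum over histories, and integrate against $m_0$. Since $\sum_e\pi_u|M_ew|_1\le|w|_1$, equation (24) gives

$$\sum_h\mathbb E|w_h|_1\le\gamma\sum_h\mathbb E|w_h|_1+E.$$

These sums are finite, so $\sum_h\mathbb E|w_h|_1\le E/(1-\gamma)$. Finally,

$$|R_hb-(\mathbf 1^\top R_hb)\,\bar b\circ f_h|_1=|w_h-(\mathbf 1^\top w_h)\,\bar b\circ f_h|_1\le2|w_h|_1.$$

Hence the left side of (12) is at most $2E/(1-\gamma)$, and (23) proves (a).

(b) Letting $s\to0$ in (12) gives $\beta_t=\bar b(\xi_t)$ almost surely. The law of $\xi_t$ is absolutely continuous with respect to $m$, so stationarity gives $G(\xi_t)\beta_t=0$ almost surely. Every history has positive probability given $\xi_0$. Thus, for $m_0$-almost every $\xi$,

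$$G(f_h(\xi))M_hb(\xi)=0\qquad\text{for all }h.\tag{25}$$

Lemma 3 gives $J(\mathsf K)=J^\star$.

(c) By continuity, (25) holds for every $\xi$, so $\pi=\pi^\star\circ b$ by Lemma 3. The block $G_e$ in (25) with $h=\emptyset$ shows that $D\alpha(f_e(\xi))^\top$ annihilates $\tau_e(b(\xi))$. By (22), it also annihilates $b(f_e(\xi))$. Value-observability forces $b\circ f_e=\tau_e\circ b$. Since $b$ is invertible, this is (11). ∎

### D. Proof of Theorem 2

The goal is to prove (25) for every $\xi$. Stationarity gives only an average of these equations over all initial conditions and histories that lead to the same memory. The second-order condition will separate them.

**Step 1: Consequences of similarity transformations.** Let $H(\xi)=\sum_ib_i(\xi)\nabla^2\alpha_i(\xi)$, a bounded symmetric matrix. Differentiating (22) gives

$$H=-D\alpha^\top Db=-Db^\top D\alpha.\tag{26}$$

In particular, $H$ is $C^1$. Assumption 2 gives $\mathbb R^n=\mathbb Rb\oplus\operatorname{range}Db$ at every point. Together with (22) and (26), this implies

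$$\ker H=\ker D\alpha,\qquad \mathcal B:=\ker D\alpha^\top=\mathbb Rb+Db\,(\ker H).\tag{27}$$

Take $\delta\in C_b^3$ and $v\in C_c^\infty$. By Proposition 1,

$$J\big(\mathscr T_{T_\eta}(\mathsf K+\eta\delta)\big)=\mathbb E\,b(\xi_0)^\top\alpha_{\mathsf K+\eta\delta}\big(\xi_0+\eta v(\xi_0)\big).$$

By (18) and stationarity, the second derivative of the left side at zero is $J''[\delta+\delta_v]\ge0$. Differentiating the right side therefore gives

$$J''[\delta]+2\,\mathbb E[b^\top D\dot\alpha_\delta\,v]+\mathbb E[v^\top Hv]\ge0,\tag{28}$$

with all functions evaluated at $\xi_0$. Taking $\delta=0$ shows that $H\succeq0$ everywhere.

By density, (28) holds for all $v\in L^2(m_0)$. Choose $C_H>0$ with $H\preceq C_HI$, and take $v=-D\dot\alpha_\delta^\top b/C_H$. With Lemma 2(c), we obtain

$$\mathbb E|D\dot\alpha_\delta^\top b|^2\le C_HJ''[\delta]\le C\|\delta\|_{C^0}\|\delta\|_{C^1}.\tag{29}$$

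The left side is quadratic in $D\delta$, while the right side grows only linearly.

**Step 2: Oscillating perturbations.** Define

$$a_h(\xi)=G(f_h(\xi))R_h(\xi)b(\xi)\in\mathbb R^p.$$

By (17) and (19), uniformly in $\xi$,

$$b^\top D\dot\alpha_\delta=\sum_ha_h^\top(D\delta\circ f_h)Df_h+O(\|\delta\|_{C^0}).$$

Let $w$ be a coordinate vector of $\mathbb R^p$ and let $\omega\in\mathbb R^k$. Apply (29) to $\delta(z)=w\cos(\omega^\top z)$ and to $\delta(z)=w\sin(\omega^\top z)$, and add. This gives

$$\mathbb E\Big|\sum_h(w^\top a_h)\exp(\mathrm i\,\omega^\top f_h)\,Df_h^\top\omega\Big|^2\le C(1+|\omega|).$$

Set $\omega=sZ$ with $Z\sim N(0,I_k)$, average over $Z$, and divide by $s^2$. As in Wiener's lemma on the atoms of a measure, only coincident points survive as $s\to\infty$. Indeed, the matrix

$$\mathbb E[ZZ^\top\exp(\mathrm i\,sZ^\top x)]=(I-s^2xx^\top)\exp(-s^2|x|^2/2)$$

is uniformly bounded, and it tends to $I$ if $x=0$ and to zero otherwise. Since $\sum_h|a_h|\|Df_h\|$ is bounded, dominated convergence gives

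$$\mathbb E\sum_z\Big\|\sum_{h:\,f_h(\xi_0)=z}(w^\top a_h)\,Df_h\Big\|_F^2=0.\tag{30}$$

The outer sum is over the countable set of points reachable from $\xi_0$.

For a fixed $\xi$, group the histories into *classes* according to the value of $f_h(\xi)$. Call $\xi$ *regular* if the following hold.

- (R1) The derivatives $Df_h(\xi)$ and $D^2f_h(\xi)$ are constant on each class.
- (R2) If $Df_h(\xi)=0$, then $D^2f_h(\xi)=0$.
- (R3) On each class with $Df_h(\xi)\ne0$, the vectors $a_h(\xi)$ sum to zero.

Almost every point is regular. To see this, note that for a scalar $C^1$ function $F$, the set $\{F=0,\ DF\ne0\}$ is a hypersurface and has measure zero. Apply this to the countably many entries of $f_h-f_{h'}$, $Df_h-Df_{h'}$, and $Df_h$. This gives (R1) and (R2) almost everywhere. Then (R3) follows from (R1) and (30).

We use regularity in the following form.

> **Cancellation.** Suppose $\zeta_h\in\mathbb R^p$ is a function of $(f_h(\xi),Df_h(\xi),D^2f_h(\xi))$ that vanishes when both derivatives vanish. At a regular point, $\sum_ha_h^\top\zeta_h=0$ whenever the series converges absolutely.

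In each use below, absolute and locally uniform convergence follow from (19).

**Step 3: $H$ is an observability Gramian.** Differentiate (7) twice along a curve $z(\eta)$ in memory space, and write primes for derivatives along the curve. Since $\sum_u\pi_u'=\sum_u\pi_u''=0$,

$$\alpha''=\lambda\sum_u\frac{(\pi_u')^2}{\pi_u}\mathbf 1+\sum_u\pi_u''(q_u-\alpha)+2\gamma\sum_e\pi_u'M_e^\top(\alpha\circ f_e)'+\gamma\sum_e\pi_uM_e^\top(\alpha\circ f_e)''.$$

The two middle terms equal $G^\top\zeta$, where $\zeta$ has the blocks $\pi_u''/\pi_u$ and $2(\pi_u'/\pi_u)Df_e\,z'$. The vector $\zeta$ depends only on $(z,z',z'')$, and it vanishes if $z'=z''=0$.

Fix $\xi$ and $v\in\mathbb R^k$. Iterate this identity along the curves $z_h(\eta)=f_h(\xi+\eta v)$, and multiply by $b(\xi)^\top$. The remainder tends to zero by (19). The middle terms contribute $\sum_ha_h^\top\zeta_h$, which cancels at regular points. Hence

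$$v^\top Hv=\lambda\sum_h(\mathbf 1^\top R_hb)\sum_u\frac{(D(\pi_u\circ f_h)\,v)^2}{\pi_u\circ f_h}.\tag{31}$$

Both sides are continuous, so (31) holds at every $\xi$.

All weights $\mathbf 1^\top R_hb$ are positive by Assumption 1. Thus $\ker H=\ker D\alpha=\mathcal N$, with $\mathcal N$ defined in (14). That definition also shows that, for $v\in\mathcal N(\xi)$,

$$Df_e(\xi)v\in\mathcal N(f_e(\xi)),\qquad \partial_vR_h(\xi)=0.\tag{32}$$

**Step 4: Derivatives of $G$ in unobservable directions.** We claim that, at every $\xi$,

$$v\in\mathcal N(\xi)\ \text{ and }\ G(\xi)\beta=0\quad\Longrightarrow\quad(\partial_vG)(\xi)\,\beta=0.\tag{33}$$

By Step 3, the derivatives of $\pi_u$, $\alpha$, and $q_u$ along $v$ vanish. So $\partial_vG_u=0$.

For the block $G_e$, put $z=f_e(\xi)$ and $v_1=Df_e(\xi)v\in\ker H(z)$. We must show that

$$(M_e\beta)^\top D^2\alpha(z)[v_1,w]=0\qquad\text{for all }w\in\mathbb R^k.$$

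The equation $G_e\beta=0$ says that $M_e\beta\in\mathcal B(z)$. By (27), $M_e\beta=t\,b(z)+Db(z)v_2$ for some $t\in\mathbb R$ and $v_2\in\ker H(z)$. The first summand contributes $t\,w^\top H(z)v_1=0$. For the second, differentiate (26) at $z$ and use $D\alpha(z)v_1=0$ to get

$$(Db(z)v_2)^\top D^2\alpha(z)[v_1,w]=-v_2^\top(\partial_wH)(z)\,v_1.$$

For each $v_0\in\ker H(z)$, the nonnegative function $v_0^\top H(\cdot)v_0$ has a minimum at $z$. Hence $v_0^\top(\partial_wH)(z)v_0=0$. By polarization, the right side above is zero. This proves (33).

**Step 5: $\ker G=\mathcal B$ everywhere.** Equation (16) gives $\ker G\subseteq\mathcal B$. For the converse we must account for histories that return the memory to its starting point.

For every $\delta\in C_c^\infty$, cancellation gives

$$\sum_h a_h^\top(\delta\circ f_h)\,\operatorname{Tr}Df_h=0$$

at regular points, and hence everywhere by continuity. By (19), this identity can be differentiated term by term. At a regular point $\xi$, the terms in which the derivative falls on $(\delta\circ f_h)\operatorname{Tr}Df_h$ cancel again. Therefore

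$$\sum_h(\partial_va_h)^\top(\delta\circ f_h)\,\operatorname{Tr}Df_h=0\qquad\text{at }\xi.\tag{34}$$

Let $\mathcal L=\{h:f_h(\xi)=\xi\}$ be the class of the empty history. By (R1), $Df_h(\xi)=I$ on $\mathcal L$. In (34), take $\delta$ to be a constant vector times a bump function that equals one at $\xi$, and shrink its support to $\xi$. Dominated convergence and (R3) give

$$\sum_{h\in\mathcal L}\partial_va_h(\xi)=0,\qquad \sum_{h\in\mathcal L}a_h(\xi)=0.$$

Put $S=\sum_{h\in\mathcal L}R_h(\xi)$. The second equation reads $GSb=0$. For $v\in\mathcal N(\xi)$, the first equation and (32) give

$$(\partial_vG)Sb+GS\,Db\,v=0.$$

Its first term vanishes by (33). By (27), we conclude that

$$S\mathcal B(\xi)\subseteq\ker G(\xi)\subseteq\mathcal B(\xi).$$

The matrix $S$ is invertible. Indeed, each nonempty history in $\mathcal L$ splits uniquely at its first return to $\xi$. If $S_1$ is the sum of $R_h(\xi)$ over first-return histories, then $S=I+SS_1$, that is, $S(I-S_1)=I$. Comparing dimensions gives $\ker G(\xi)=\mathcal B(\xi)$ at regular points.

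In particular, $Gb=0$ at regular points, and so everywhere by continuity. Differentiate this identity at an arbitrary $\xi$ along $v\in\mathcal N(\xi)$. By (33), we get $G\,Db\,v=0$. Now (27) gives $\ker G(\xi)=\mathcal B(\xi)$ for every $\xi$.

**Step 6: Optimality.** If $\beta\in\mathcal B(\xi)$, then $G(\xi)\beta=0$ by Step 5. The block $G_e$ of this equation says that $M_e\beta\in\mathcal B(f_e(\xi))$. Starting from $b(\xi)\in\mathcal B(\xi)$, induction on $|h|$ gives

$$M_hb(\xi)\in\mathcal B(f_h(\xi))=\ker G(f_h(\xi))\qquad\text{for all }h\text{ and }\xi.$$

This is (25), and Lemma 3 gives (13). ∎

### E. Proof of Corollary 1

Suppose the claim fails for some $\epsilon$. Then for each $N$ there is a controller $\mathsf K^N\in\mathbb K_B$ that satisfies the hypotheses and violates the conclusion. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly with three derivatives to a map $\mathsf K$. The bounds and (5) pass to the limit, so $\mathsf K\in\mathbb K$.

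By Lemma 2(d), $J'[\delta]=0$ and $J''[\delta]\ge0$ at $\mathsf K$ for every finite linear combination $\delta$ of the features. Completeness and Lemma 2(d) extend this to $C_c^\infty$. Hence $\mathsf K$ satisfies (13) by Theorem 2. Along the subsequence, $J(\mathsf K^N)\to J^\star$ and $\alpha_{\mathsf K^N}\to\alpha_{\mathsf K}$ locally uniformly, which is a contradiction. ∎
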